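\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lm}{\lambda_{\max}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\rend}{\hfill$\bullet$}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A convex solution of a resource allocation game between competing spreading processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
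\maketitle

\begin{abstract}
This paper studies the $SI_1SI_2S$ model when both of its processes are under control. A designer pays to suppress an unwanted process and to promote a competitor, while a rival steers the unwanted process over a strongly connected directed layer. Either side may use arbitrary feedback. We assume convex control sets and costs, with promotion paid per adopter and the competitor's healing rates fixed. If temporary outright suppression is possible and the competitor starts out present at every node, one convex program gives the exact price of extinction in the mean-field model. Above this price, an open-loop policy with one switch defeats every rival, at the best exponential rate that can be guaranteed. Below it, a constant rival survives every policy. With $N$ individuals at each node of a fixed network, and initial fractions bounded away from zero, the same price separates extinction in time $O(\log N)$ from survival for time $e^{\Omega(N)}$ in the exact stochastic process. When there is no suppression and all processes share their channels and healing rates, the program yields an unbeatable constant allocation. From any state in which its process is present everywhere, it eliminates any number of adaptive rivals whose capacities are smaller by any fixed factor. Finally, we show that flat-rate pricing, or a second competitor, makes the static design problem NP-hard.
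\end{abstract}

\section{Introduction}
Products, political messages and strains of a pathogen often compete for the same hosts while travelling over different networks. Someone who wants one of them gone can attack it directly, or can support its competitor. In marketing and politics there is also a sponsor on the other side, who will respond.

Watkins, Nowzari, Preciado and Pappas \cite{WNPP} posed the first allocation problem that exploits such competition. They fix a competitor $\cB$, and use geometric programming to find the cheapest constant rates at which an unwanted process $\cA$ is locally unable to invade. They leave open the control of both processes, and the relation between mean-field designs and the stochastic process. Their formulation also does not say whether a time-varying policy could be cheaper, or what happens when the sponsor of $\cA$ reacts. We treat these questions together, as a dynamic game.

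\paragraph*{Literature review}
The $SI_1SI_2S$, or bivirus, model goes back to \cite{Wei,SS}. Its convergence theory for constant rates is developed in \cite{YAL}. The winner can depend on the initial state \cite{YAJGJ}, so local stability does not guarantee extinction. Geometric programs for a single process appear in \cite{Preciado}. For two processes, \cite{Janson} gives sufficient conditions under which a benign virus eradicates a malignant one, and \cite{GYA} shows that a class of decentralized controllers cannot stabilize an unstable single-virus equilibrium. Dynamic allocation algorithms are proposed in \cite{Kalo,Sun}, and games of seeding and one-shot marketing are studied in \cite{GK,Varma}. We know of no earlier result that determines the optimum over all dynamic policies, or over the spreading rates of both processes. Constant policies need not be optimal in general, since switching can reverse the outcome of a competition \cite{BL}.

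The closest game-theoretic result is due to Asarin et al.\ \cite{Asarin}. They find constant optimal strategies in games on products of nonnegative matrices with independently chosen rows. Our rival has the same product structure, but our designer acts through a second, nonlinear epidemic with a state of its own.

Several of our tools are borrowed. Replacing rates by fluxes to gain convexity is familiar from optimal transport \cite{BB}. The comparison of a time-varying positive system with an averaged one follows ideas in \cite{Kingman,HSV}. The term ``unbeatable'' is Hamilton's \cite{Hamilton}. Our entropy argument is modeled on \cite{GLS} and on the analysis of ideal free dispersal by Cantrell, Cosner and Lou \cite{CCL}, which is the closest antecedent of Theorem~\ref{thm:unbeat}. The observation that feasibility can force market-clearing equalities is used in Jain's program for exchange economies \cite{Jain}.

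\paragraph*{Statement of contributions}
We work with compact convex control sets, convex costs, promotion paid per adopter, fixed healing rates for $\cB$, and a strongly connected layer for $\cA$. Our main result, Theorem~\ref{thm:main}, reduces the mean-field game with budget $C$ to a convex program with value $\Lambda(C)$. If $\Lambda(C)>0$, a constant rival keeps $\cA$ alive against every policy. If $\Lambda(C)<0$, a constant policy makes $\cA$ decay like $e^{\Lambda(C)t}$ against every rival, and no policy can guarantee a better exponent. This decay holds locally in general. It holds from every state in which $\cB$ is present at all nodes if $\cA$ can be suppressed outright during an initial campaign.

Two facts drive the proof. The levels of $\cB$ that a designer can sustain form a convex set in flux variables. Moreover, long time averages of any affordable trajectory nearly belong to this set, and the fluctuating trajectory protects against $\cA$ no better than its average does.

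Theorem~\ref{thm:unbeat} removes the initial campaign when all processes share their channels and healing rates. In that case, an arbitrarily small advantage in capacity eliminates any number of adaptive rivals, without observing them. Theorem~\ref{thm:stoch} carries both results to the exact process on a fixed network of large populations. Proposition~\ref{prop:hard} shows that two natural changes of the model lead to NP-hard problems.

\subsection{Notation and Mathematical Review}
\paragraph*{Vectors and Matrices}
Vector inequalities hold entrywise, $v>0$ means that all entries are positive, and $|x|=\sum_i|x_i|$. The $j$th column of a matrix $a$ is $a_j$. We write $\lm(M)$ for the largest real part of an eigenvalue of $M$. A matrix is Metzler if its off-diagonal entries are nonnegative, and irreducible if its digraph is strongly connected. The letter $H$ denotes a large constant, which may grow from line to line.

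\begin{prop}[Perron--Frobenius \cite{BP}]\label{prop:pf}
A Metzler matrix $M$ satisfies $\lm(M)=\inf_{v>0}\max_j (v^TM)_j/v_j$. If $M$ is irreducible, then $\lm(M)$ has positive left and right eigenvectors, no other eigenvalue has a positive eigenvector, and $e^{tM}$ has positive entries for $t>0$.
\end{prop}

\paragraph*{Graphs and Epidemics}
A nonnegative matrix $\phi$ is a \emph{circulation} if its $i$th row and $i$th column have the same sum for each $i$. Since $e^t\ge1+t$, a circulation satisfies
\begin{equation}\label{eq:circ}
\sum_{i,j}\phi_{ij}\,e^{t_{ij}+\omega_j-\omega_i}\ \ge\ \sum_{i,j}\phi_{ij}(1+t_{ij})\qquad\text{for all real }t_{ij},\ \omega_i .
\end{equation}

\begin{prop}[Endemic State \cite{LY}]\label{prop:ly}
Let $b\ge0$ be irreducible, $\delta>0$, and $\lm(b-\diag\delta)>0$. Then $\dot y_i=(1-y_i)(by)_i-\delta_iy_i$ has an equilibrium in $(0,1)^n$ that attracts every nonzero state in $[0,1]^n$.
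\end{prop}

\paragraph*{Convexity}
If $\cL$ is compact and convex, so is $\{(f,u):0\le u\le1,\ f\in u\cL\}$. If $c$ is continuous and convex on $\cL$, its perspective $u\,c(f/u)$, taken to be $0$ at $u=0$, is continuous and convex on this set.

\begin{prop}[Minimax Theorem \cite{Sion}]\label{prop:sion}
Let $S$ and $S'$ be nonempty convex subsets of Euclidean spaces, with $S'$ compact. If $\Phi$ is continuous on $S\times S'$, convex in its first argument and concave in its second, then $\inf_S\max_{S'}\Phi=\max_{S'}\inf_S\Phi$.
\end{prop}

\section{Model and Problem Statement}\label{sec:model}
There are $n$ nodes. Let $x_i$ and $y_i$ be the fractions of node $i$ that carry $\cA$ and $\cB$, and let $s_i=1-x_i-y_i$ be the susceptible fraction. All three are nonnegative. The controlled mean-field dynamics are
\begin{align}
\dot x_i&=s_i\sum_j e^{-q_{ij}}a_{ij}x_j-\alpha_ix_i,\label{eq:A}\\
\dot y_i&=s_i\sum_j b_{ij}y_j-\delta_iy_i.\label{eq:B}
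\end{align}
The index $ij$ refers to spreading from $j$ to $i$, and self-loops are allowed. The healing rates $\delta_i>0$ are fixed. The other parameters are controls, subject to the following standing assumptions.

\begin{itemize}
\item \emph{Rival.} The rival chooses each column $a_j$ from a nonempty compact convex set $\cK_j\subset\R^n_{\ge0}$. The set $\cK=\prod_j\cK_j$ contains an irreducible matrix; that is, the layer of $\cA$ is strongly connected. By convexity, irreducible matrices are dense in $\cK$.
\item \emph{Suppression.} The designer chooses $(q,\alpha)$ from a nonempty compact convex set $\cQ\subset\R^{n\times n}\times\R^n_{>0}$, at a continuous convex cost $g(q,\alpha)\ge0$.
\item \emph{Promotion.} The designer chooses each column $b_j$ from a compact convex set $\cL_j\subset\R^n_{\ge0}$ containing $0$. The cost per adopter is a continuous convex function $c_j(b_j)\ge0$ with $c_j(0)=0$. The layer of $\cB$ is arbitrary.
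\end{itemize}

The designer thus spends at the rate $g(q,\alpha)+\sum_jy_jc_j(b_j)$. A \emph{play} consists of an initial state, measurable control signals, and the resulting trajectory. A feedback strategy produces such signals, so a statement about all signals of one side covers all of its strategies. A play is \emph{$(C,R)$-affordable} if the spending on every interval of length $T$ is at most $CT+R$. We call $C$ the budget and $R$ the reserve, and always take $C\ge\min_\cQ g$.

\begin{remark}[Scope of the Model]
A typical $\cK_j$ or $\cL_j$ is a weighted simplex, which lets an adopter divide a fixed effort among its contacts. The set $\cK$ may also represent uncertainty about $\cA$, or be a single point. Promotion is paid like a referral reward, and a linear $c_j$ is a price per contact. Posynomial costs of the suppressed rates, as used in \cite{WNPP}, are convex in $q$. \rend
\end{remark}

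Some of our global statements use one further hypothesis. We will say when it is needed.

\begin{assumption}[Outright Suppression]\label{as:S}
There are $(q^\circ,\alpha^\circ)\in\cQ$ and $v^\circ>0$ such that $\sum_iv_i^\circ e^{-q^\circ_{ij}}a_{ij}<\alpha_j^\circ v_j^\circ$ for all $j$ and all $a_j\in\cK_j$.
\end{assumption}

This setting of the controls defeats $\cA$ with no help from $\cB$. Its cost may far exceed $C$, since we use it only for a finite time. Our work is organized around three questions:
\begin{enumerate}[(a)]
\item What is the least budget that extinguishes $\cA$ against every rival, and how should it be spent?
\item Can promotion alone win from every initial state?
\item Do the answers hold for the stochastic process?
\end{enumerate}

\section{Extinction Conditions}\label{sec:ext}
\begin{problem}[Extinction and Survival]
Given a budget $C$, find a condition under which the designer can extinguish $\cA$ against every rival, and a condition under which no policy can do so.
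\end{problem}

The equilibrium of $\cB$ is an implicit nonlinear function of $b$. We avoid it by working with the fluxes $f_{ij}=b_{ij}y_j$. For a nonnegative matrix $f$, define
\[
F_i=\sum_jf_{ij},\qquad z_i=\frac{\delta_i}{\delta_i+F_i},\qquad y_i^\star=1-z_i,\qquad U=\{i:F_i>0\}.
\]
We call $F_i$ the \emph{force} on node $i$, and note that $z_iF_i=\delta_iy_i^\star$. A \emph{plan} is a tuple $w=(q,\alpha,f,u)$ such that
\begin{equation}\label{eq:plan}
(q,\alpha)\in\cQ,\qquad f_j\in u_j\cL_j,\qquad 0\le u_j\le\frac{F_j}{\delta_j+F_j}\qquad\text{for all }j.
\end{equation}
Its cost is $J(w)=g(q,\alpha)+\sum_ju_jc_j(f_j/u_j)$. Let $\cW(C)$ be the set of plans of cost at most $C$.

\begin{lem}[Convexity of Promotion]\label{lem:plan}
The set $\cW(C)$ is nonempty, compact and convex, and each $\log z_i$ is convex on it. Given $w\in\cW(C)$, let $b_j^\star=f_j/y_j^\star$ for $j\in U$, and $b_j^\star=0$ otherwise. Then $b_j^\star\in\cL_j$, and $b^\star_{ij}=0$ unless $i,j\in U$. Under the controls $(q,\alpha,b^\star)$, the state $(0,y^\star)$ is an equilibrium with spending rate at most $C$. Conversely, every equilibrium $(0,y)$ of constant controls with spending rate at most $C$ has $y=y^\star$ for some $w\in\cW(C)$.
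\end{lem}
\begin{proof}
The functions $F_j/(\delta_j+F_j)$ and $\log(\delta_j+F_j)$ are concave in $f$, and $J$ is continuous and convex. Taking $f=0$, $u=0$ and a minimizer of $g$ gives a plan in $\cW(C)$. This proves the first sentence.

If $u_j=0$, which holds whenever $j\notin U$, then $f_j=b_j^\star=0$. Otherwise $b_j^\star$ equals $f_j/u_j\in\cL_j$ multiplied by $u_j/y_j^\star\le1$. Convexity and $c_j(0)=0$ give $b^\star_j\in\cL_j$ and $y_j^\star c_j(b_j^\star)\le u_jc_j(f_j/u_j)$. Rows of $f$ outside $U$ vanish. Finally, $b^\star y^\star=F$ and $z_iF_i=\delta_iy_i^\star$, so $(0,y^\star)$ is an equilibrium. For the converse, take $u=y$ and $f_{ij}=b_{ij}y_j$.
\end{proof}

The linearization of \eqref{eq:A} at this equilibrium is the Metzler matrix
\[
M(a,w)=\big(z_ie^{-q_{ij}}a_{ij}\big)_{i,j}-\diag\alpha .
\]

\begin{theorem}[Extinction against Every Rival]\label{thm:ext}
Let $w\in\cW(C)$, $v>0$ and $\lambda<0$ satisfy $v^TM(a,w)\le\lambda v^T$ for all $a\in\cK$.
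\begin{enumerate}[(i)]
\item Let the designer hold $(q,\alpha,b^\star)$ constant. There are constants $H,R$ and a neighborhood of $(0,y^\star)$ such that every play starting in it is $(C,R)$-affordable and satisfies $|x(t)|\le He^{\lambda t}$ and $y(t)\to y^\star$.
\item Let Assumption~\ref{as:S} hold and let $\sigma>0$. There are $T,H,R$ such that the same conclusions hold whenever $\min_iy_i(0)\ge\sigma$, if the designer replaces $(q,\alpha)$ by $(q^\circ,\alpha^\circ)$ during $[0,T]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $r_-$ and $r_+$ be the smallest and largest of the ratios $y_i/y_i^\star$ for $i\in U$. Put $\chi=\max\{1-r_-,r_+-1\}\ge0$ and $F_{\min}=\min_{i\in U}F_i$. If $U$ is empty, put $r_\pm=F_{\min}=1$. When $i$ attains $r_-$,
\[
\dot y_i\ \ge\ r_-F_i(s_i-z_i)=r_-F_i\big((1-r_-)y_i^\star-x_i\big).
\]
When $i$ attains $r_+$, the reverse inequality holds with $r_+$ in place of $r_-$. A maximum of finitely many Lipschitz functions has, almost everywhere, the derivative of one that attains it. Hence, for a constant $H_0$ and any signals $a,q,\alpha$,
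\begin{equation}\label{eq:chi}
\dot\chi\le-F_{\min}\min\{r_-,1\}\,\chi+H_0\,v^Tx .
\end{equation}
Also $s_i\le z_i+\chi$ for all $i$, since $z_i=1$ outside $U$. After enlarging $H_0$, the controls $(q,\alpha,b^\star)$ therefore give
\begin{equation}\label{eq:decay}
\tfrac{d}{dt}\,v^Tx\le(\lambda+H_0\chi)\,v^Tx
\end{equation}
for every rival signal. Their spending rate is at most $(1+\chi)C$.

(i) Choose $\kappa\in(0,1/6]$ with $3H_0\kappa\le|\lambda|/2$, and then $\kappa'>0$ with $3H_0\kappa'\le F_{\min}\kappa/4$. Define
\[
D_m=\{(x,y):\chi\le m\kappa,\ v^Tx\le m\kappa'\},\qquad m=1,2,3 .
\]
In $D_3$, the quantity $v^Tx$ decays at rate at least $|\lambda|/2$, and $\dot\chi\le-F_{\min}\kappa/4$ whenever $\chi\ge\kappa$. Thus $D_1$ and $D_2$ are forward invariant, and every play from $D_2$ reaches $D_1$ within a fixed time $\tau_0$. For such plays, \eqref{eq:chi} shows that $\chi\to0$ and that $\int_0^\infty\chi\,dt$ is uniformly bounded. This gives affordability, and \eqref{eq:decay} gives $|x(t)|\le He^{\lambda t}$. Outside $U$ we have $\dot y_i=-\delta_iy_i$, so $y\to y^\star$.

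(ii) Under $(q^\circ,\alpha^\circ)$, the function $(v^\circ)^Tx$ decays at a uniform exponential rate, because $s_i\le1$ and $\cK$ is compact. Whenever $r_-\le1$, we have $\dot r_-\ge-H|x|r_-$. So $r_-$ stays above a positive constant depending on $\sigma$, and \eqref{eq:chi} makes $\chi$ tend to zero uniformly over all plays. At some fixed time $T$ the state is therefore in $D_1$, and (i) applies from then on. The spending before $T$ is bounded and can be added to $R$.
\end{proof}

For the converse, we must rule out every policy that pulses its spending, moves it around the network, or reacts to the state.

\begin{theorem}[Survival against Every Policy]\label{thm:surv}
Let the rival hold an irreducible $a\in\cK$ constant, and let $\lambda<\min_{w\in\cW(C)}\lm(M(a,w))$. For every $R$ and every sufficiently large $\tau$ there is $\theta>0$ with the following property. Every play that spends at most $C\tau+R$ on $[0,\tau]$ satisfies
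\begin{equation}\label{eq:step}
|x(\tau)|\ge\min\{e^{\lambda\tau}|x(0)|,\ \theta\}.
\end{equation}
\end{theorem}
\begin{proof}
We may assume $x(0)\ne0$. In this proof $H$ depends on the model and on $a$, but not on $R$, $\tau$ or the play. Fix $\lambda'$ strictly between $\lambda$ and the minimum in the statement.

\emph{Step 1: the first unit of time.} The rates are bounded and the healing rates are bounded below, so $\dot s_i\ge(1-s_i)/H-Hs_i$. Hence $s_i(t)\ge1/H$ for $t\ge1/2$. Now $\dot x\ge-Hx$ on $[0,1/2]$, and $\dot x\ge(a/H-HI)x$ on $[1/2,1]$. Proposition~\ref{prop:pf} gives
\begin{equation}\label{eq:harnack}
\min_ix_i(1)\ge|x(0)|/H .
\end{equation}

\emph{Step 2: the average of the play is almost a plan.} Let $T=\tau-1$, and write $\av{\cdot}$ for the average over $[1,\tau]$. Define $\bar w=(\bar q,\bar\alpha,\bar f,\bar u)$ by
\[
\bar q=\av q,\qquad\bar\alpha=\av\alpha,\qquad\bar f_{ij}=\av{b_{ij}y_j},\qquad\bar u=\av y,
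\]
and compute $\bar F$ and $\bar z$ from $\bar f$. By convexity, $(\bar q,\bar\alpha)\in\cQ$, $\bar f_j\in\bar u_j\cL_j$, and $J(\bar w)\le C+(C+R)/T$. Since $s_i\le1-y_i$, equation \eqref{eq:B} gives
\[
\frac{\delta_i}{1-y_i}\le\delta_i+(by)_i+\frac d{dt}\log(1-y_i).
\]
On $[1,\tau]$ we have $1/H\le1-y_i\le1$, so averaging yields $\av{1/(1-y_i)}\le1/\bar z_i+H/T$. The inequalities between the arithmetic, geometric and harmonic means now give
\begin{equation}\label{eq:means}
1-\bar u_i\ \ge\ \exp\av{\log(1-y_i)}\ \ge\ \bar z_i\,e^{-H/T}.
\end{equation}
In particular, $\bar u_i\le\bar F_i/(\delta_i+\bar F_i)+H/T$.

Let $\cW_\gamma$ be obtained from $\cW(C)$ by relaxing the cost bound and the upper bounds on $u_j$ by $\gamma$, while keeping $u_j\le1$. These compact sets decrease to $\cW(C)$ as $\gamma\downarrow0$. By continuity, $\lm(M(a,\cdot))\ge\lambda'$ on $\cW_\gamma$ for some $\gamma>0$. Once $\tau$ exceeds a bound independent of the play, $\bar w\in\cW_\gamma$, and so
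\[
\bar\lambda:=\lm(M(a,\bar w))\ge\lambda'.
\]

\emph{Step 3: fluctuations do not slow $\cA$ down.} Let $\ell$ and $r$ be positive left and right eigenvectors of $M(a,\bar w)$, scaled so that the numbers $\pi_i=\ell_ir_i$ sum to one. The matrix $\phi_{ij}=\ell_i\bar z_ie^{-\bar q_{ij}}a_{ij}r_j$ is a circulation, since its $i$th row and column both sum to $\pi_i(\bar\lambda+\bar\alpha_i)$. Its total mass is at most $H$. Put $\Psi=\sum_i\pi_i\log x_i$ and $\omega_i=\log(x_i/r_i)$. By \eqref{eq:A} and \eqref{eq:circ},
\begin{align*}
\dot\Psi&=\sum_{i,j}\phi_{ij}\frac{s_i}{\bar z_i}\,e^{\bar q_{ij}-q_{ij}+\omega_j-\omega_i}-\sum_i\pi_i\alpha_i\\
&\ge\sum_{i,j}\phi_{ij}\Big(1+\log\frac{s_i}{\bar z_i}+\bar q_{ij}-q_{ij}\Big)-\sum_i\pi_i\alpha_i .
\end{align*}
Averaging gives $\av{\dot\Psi}\ge\bar\lambda+\sum_{i,j}\phi_{ij}\av{\log(s_i/\bar z_i)}$. Step 1 gives $\log s_i\ge\log(1-y_i)-Hx_i$ on $[1,\tau]$. By \eqref{eq:means}, it follows that $\av{\dot\Psi}\ge\lambda'-H/T-H\av{|x|}$. Using \eqref{eq:harnack} and $\Psi(\tau)\le\log|x(\tau)|$, we obtain
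\begin{equation}\label{eq:growth}
\log|x(\tau)|\ge\log|x(0)|+\lambda'(\tau-1)-H-H\int_0^\tau|x|\,dt .
\end{equation}

\emph{Step 4: conclusion.} Fix $H$ so that also $\big|\frac d{dt}\log|x|\big|\le H$. Take $\tau$ so large that $\lambda'(\tau-1)-H-1\ge\lambda\tau$, and let $\theta_0=e^{-H\tau}/(H\tau)$. If $|x(0)|\le\theta_0$, then $H\int_0^\tau|x|\,dt\le1$, and \eqref{eq:growth} gives $|x(\tau)|\ge e^{\lambda\tau}|x(0)|$. Otherwise $|x(\tau)|\ge\theta:=\theta_0e^{-H\tau}$.
\end{proof}

\begin{remark}[Unlimited Savings]
Suppose that $\lambda>0$, that $x(0)\neq0$, and that we only require the limit superior of the average spending rate to be at most $C$. Then $\bar w\in\cW_\gamma$ for all large $\tau$, so \eqref{eq:growth} still holds. Dividing by $\tau$ gives $\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau|x|\,dt\ge\lambda/H$. Thus $\cA$ cannot be extinguished in the mean-field model by saving up for longer and longer campaigns. \rend
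\end{remark}

\section{Optimal Resource Allocations}\label{sec:opt}
We now show that no gap separates the conditions of Theorems~\ref{thm:ext} and~\ref{thm:surv}.

\begin{problem}[Optimal Extinction]
Given $C$, determine whether the designer can extinguish $\cA$ against every rival, and find the best decay rate that can be guaranteed.
\end{problem}

\begin{theorem}[Solution of the Game]\label{thm:main}
Under the standing assumptions of Section~\ref{sec:model}, the program
\begin{equation}\label{eq:prog}
\begin{aligned}
&\underset{w\in\cW(C),\ \xi\in\R^n,\ \lambda\in\R}{\text{minimize}}&&\lambda\\
&\text{subject to}&&\sum_i\frac{\delta_i\,a_{ij}}{\delta_i+F_i}\,e^{\xi_i-\xi_j-q_{ij}}-\alpha_j\le\lambda\qquad\text{for all $j$ and all }a_j\in\cK_j
\end{aligned}
\end{equation}
is convex and has an optimal solution. Its value satisfies
\begin{equation}\label{eq:minimax}
\Lambda(C)=\max_{a\in\cK}\ \min_{w\in\cW(C)}\lm(M(a,w)).
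\end{equation}
Moreover:
\begin{enumerate}[(i)]
\item Let $\Lambda(C)<0$, let Assumption~\ref{as:S} hold, and let $\sigma>0$. There are constants $H,R$ and an open-loop policy with one switch under which every play with $\min_iy_i(0)\ge\sigma$ is $(C,R)$-affordable and satisfies $|x(t)|\le He^{\Lambda(C)t}$. Without Assumption~\ref{as:S}, a constant policy achieves this near the equilibrium $(0,y^\star)$ of an optimal plan.
\item For each $\lambda<\Lambda(C)$, the rival has a constant strategy under which, for every $R$, all $(C,R)$-affordable plays with $x(0)\ne0$ satisfy
\[
\liminf_{t\to\infty}t^{-1}\log|x(t)|\ge\min\{\lambda,0\}.
\]
If $\lambda>0$, they also satisfy $\liminf_{t\to\infty}|x(t)|\ge\theta_R$, where $\theta_R>0$ does not depend on the play.
\end{enumerate}
\end{theorem}
\begin{proof}
Each summand in the constraint is a nonnegative multiple of $\exp(\log z_i+\xi_i-\xi_j-q_{ij})$, which is convex by Lemma~\ref{lem:plan}. We may normalize $\xi_1=0$. When $\lambda$ is bounded above, each positive entry $a_{ij}$ of a fixed irreducible $a\in\cK$ bounds $\xi_i-\xi_j$ from above. Strong connectivity then bounds $\xi$, so the minimum is attained.

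With $v_i=e^{\xi_i}$, the constraints say that $v^TM(a,w)\le\lambda v^T$ for all $a\in\cK$. Proposition~\ref{prop:pf} then gives ``$\ge$'' in \eqref{eq:minimax}. For the reverse inequality, let $S'$ be the set of pairs $(\mu,\nu)$ in which $\mu$ is a probability vector and $\nu_j\in\mu_j\cK_j$ for all $j$. This set is compact and convex. The function
\[
\Phi(w,\xi;\mu,\nu)=\sum_{i,j}\nu_{ij}z_ie^{\xi_i-\xi_j-q_{ij}}-\sum_j\mu_j\alpha_j
\]
is convex in $(w,\xi)$ and linear in $(\mu,\nu)$. Its maximum over $S'$ is the least feasible $\lambda$ for $(w,\xi)$. By Proposition~\ref{prop:sion}, some $(\mu,\nu)\in S'$ has $\Phi\ge\Lambda(C)$ for all $w\in\cW(C)$ and all $\xi$. Choose $a^\star\in\cK$ with $\nu_j=\mu_ja_j^\star$. Then, for all $w\in\cW(C)$ and $v>0$,
\[
\max_j\frac{(v^TM(a^\star,w))_j}{v_j}\ \ge\ \sum_j\mu_j\frac{(v^TM(a^\star,w))_j}{v_j}\ \ge\ \Lambda(C).
\]
Proposition~\ref{prop:pf} gives $\lm(M(a^\star,w))\ge\Lambda(C)$, which proves \eqref{eq:minimax}.

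Part (i) is Theorem~\ref{thm:ext}, applied to an optimal solution. For (ii), the inner minimum in \eqref{eq:minimax} is continuous in $a$, so it exceeds $\lambda$ at some irreducible $a$ near $a^\star$. Apply Theorem~\ref{thm:surv} on successive intervals of length $\tau$. If $\lambda\le0$, this gives $|x(k\tau)|\ge e^{\lambda k\tau}\min\{|x(0)|,\theta\}$. If $\lambda>0$, it gives $|x(k\tau)|\ge\min\{e^{\lambda k\tau}|x(0)|,\theta\}$. At intermediate times, $|x|$ is at least $e^{-H\tau}$ times its value at the start of the interval.
\end{proof}

When $\cK_j$ is a polytope, the constraint needs to be imposed only at its vertices. Exchanging the objective and the budget in \eqref{eq:prog} answers question (a).

\begin{cor}[Price of Extinction]\label{cor:price}
Let Assumption~\ref{as:S} hold. Let $C^\star$ be the value of the convex program that minimizes $J(w)$ over plans $w$ and vectors $\xi$, subject to the inequalities of \eqref{eq:prog} with $\lambda=0$. Then $\Lambda(C)<0$ for $C>C^\star$, and $\Lambda(C)>0$ for $C<C^\star$.
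\end{cor}
\begin{proof}
The minimum is attained as before, so $\Lambda(C)\le0$ exactly when $C\ge C^\star$. The function $\Lambda$ is nonincreasing, and it is convex because \eqref{eq:prog} is jointly convex in its variables and $C$. The plan $(q^\circ,\alpha^\circ,0,0)$ shows that $\Lambda$ is negative for large $C$. Convexity then makes it negative for all $C>C^\star$.
\end{proof}

\begin{remark}[Fixed Competitor]
Let $\cK$ be a single point. Let $c_j=0$, and let $\cL_j$ be the segment from $0$ to the $j$th column of a matrix as in Proposition~\ref{prop:ly}. Every plan then has $y^\star$ below the endemic state, because the solution starting at $y^\star$ is nondecreasing. Equality is attainable and is optimal. For compact parameter ranges and convex healing costs, our two programs thus reduce to those of \cite{WNPP}. In particular, no feedback policy improves on the optimal values found there. \rend
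\end{remark}

Assumption~\ref{as:S} cannot simply be dropped from the global statement, since both single-process equilibria can be locally stable \cite{YAJGJ}. We next show that it is unnecessary when the designer has access to the same channels as the rivals.

\begin{problem}[Winning by Promotion Alone]\label{prob:sym}
Let $k$ rival processes and $\cB$ have the same healing rates, with no suppression and no costs. Thus \eqref{eq:B} holds together with
\[
\dot x_i^m=s_i\sum_ja^m_{ij}x_j^m-\delta_ix_i^m\quad(m=1,\dots,k),\qquad x=\sum_mx^m,\qquad s_i=1-x_i-y_i .
\]
Suppose that $\prod_j\cL_j$ contains an irreducible matrix, and that the rivals use arbitrary signals $a^m_j(t)\in(1-\eta)\cL_j$, where $0\le\eta<1$. Find an allocation for $\cB$ that no coalition of rivals can defeat.
\end{problem}

\begin{theorem}[Unbeatable Allocation]\label{thm:unbeat}
In the setting of Problem~\ref{prob:sym}, consider \eqref{eq:prog} with $\cK_j=\cL_j$, $\cQ=\{(0,\delta)\}$ and zero costs. It has a feasible point with $\lambda=0$, and all such points have the same $y^\star$. Let the designer hold the allocation $b^\star$ of one of them constant, and let $y_i(0)>0$ for $i\in U$. Then, for any $k$ and any rival signals:
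\begin{enumerate}[(i)]
\item $\inf_{t\ge0}y_i(t)>0$ for all $i\in U$, and $s(t)\to z$.
\item If $\eta>0$, all rivals die out exponentially fast, and $y(t)\to y^\star$.
\end{enumerate}
The set $U$ is nonempty whenever some $b\in\prod_j\cL_j$ has $\lm(b-\diag\delta)>0$.
\end{theorem}
\begin{proof}
\emph{Existence.} Fix an irreducible $a\in\cK$. If $\lm(a-\diag\delta)\le0$, the plan with $f=0$ and $u=0$ has $\lm(M(a,w))\le0$. Otherwise the designer can copy $a$. Let $u$ be its endemic state from Proposition~\ref{prop:ly}, and put $f_{ij}=a_{ij}u_j$. This is a plan with $M(a,w)u=0$, so $\lm(M(a,w))=0$. By density and \eqref{eq:minimax}, the value of the program is at most zero.

\emph{Balance.} Take a feasible point with $\lambda=0$, and put $v_i=e^{\xi_i}$ and $p_i=v_iz_i$. The constraints read
\begin{equation}\label{eq:price}
p^Ta_j\le\delta_jv_j\qquad\text{for all }a_j\in\cL_j .
\end{equation}
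If $U$ is empty, then $p=v$, and every admissible $b$ has $\lm(b-\diag\delta)\le0$. This proves the last claim. In general,
\[
\sum_ip_iF_i=\sum_jp^Tf_j\le\sum_j\delta_jv_ju_j\le\sum_j\delta_jv_jy_j^\star=\sum_jp_jF_j .
\]
Equality must hold term by term. Hence $u=y^\star$, and $\phi_{ij}=p_if_{ij}$ is a circulation whose $i$th row and column sum to $\delta_iv_iy_i^\star$. The midpoint of two feasible points is feasible, so it too has $u_j=F_j/(\delta_j+F_j)$. Strict concavity in $F_j$ shows that $F$, and hence $y^\star$, is unique.

\emph{Entropy.} For $t>0$ we have $s_i>0$ for all $i$, and $y_i>0$ on $U$. Define
\[
\cE=\sum_iv_i\Big(y_i^\star\log\frac{y_i^\star}{y_i}+z_i\log\frac{z_i}{s_i}\Big),
\]
where the first term is zero for $i\notin U$. The $i$th summand is at least $v_i(y_i^\star-y_i+z_i-s_i)=v_ix_i\ge0$. Let $G=b^\star y+\sum_ma^mx^m$, so that $\dot s_i=\delta_i(1-s_i)-s_iG_i$. With $\omega_i=\log(y_i/y_i^\star)$ on $U$, differentiation gives
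\[
\dot\cE=\Big[\sum_i\delta_iv_iy_i^\star-\sum_{i,j\in U}\phi_{ij}\frac{s_i}{z_i}e^{\omega_j-\omega_i}\Big]+\Big[p^TG-\sum_i\delta_iv_i(1-s_i)\frac{z_i}{s_i}\Big].
\]
By \eqref{eq:circ} and $\log(s_i/z_i)\ge1-z_i/s_i$, the first bracket is at most
\[
-\sum_i\delta_iv_i(1-z_i)(1-z_i/s_i).
\]
By \eqref{eq:price}, $p^TG\le\sum_i\delta_iv_i(1-s_i-\eta x_i)$. So the second bracket is at most
\[
\sum_i\delta_iv_i(1-s_i)(1-z_i/s_i)-\eta\sum_i\delta_iv_ix_i .
\]
Adding the two bounds, we find that for all rival signals
\begin{equation}\label{eq:entropy}
\dot\cE\le-\sum_i\delta_iv_i\Big(\frac{(s_i-z_i)^2}{s_i}+\eta\,x_i\Big).
\end{equation}

Thus $\cE$ is bounded on $[1,\infty)$, which keeps $y_i$ away from zero for $i\in U$. Each $(s_i-z_i)^2$ is integrable and Lipschitz, so it tends to zero. This proves (i). By \eqref{eq:price},
\[
\tfrac d{dt}\,v^Tx\le\big(-\eta\min_i\delta_i+H|s-z|\big)\,v^Tx .
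\]
If $\eta>0$, then $x$ decays exponentially, and $y_i=1-s_i-x_i\to y_i^\star$.
\end{proof}

\begin{remark}[Prices and Sharpness]
One may read $v_j$ as the value of an adopter at $j$, and $p_i$ as the price of a contact with $i$. At each node of $U$, the allocation $b^\star$ buys the most valuable contacts available. The convergence proof uses only $p^Ta_j^m\le(1-\eta)\delta_jv_j$, so it also covers rivals on other layers that obey this inequality. The theorem is sharp. By exchanging roles, a rival with capacities $(1+\eta)\cL_j$, for any $\eta>0$, that is present at every node can eliminate $\cB$ whatever the designer does. \rend
\end{remark}

We end this section by testing two features of the model: payment per adopter, and the use of a single competitor. Take unit healing rates, no suppression, and a fixed matrix $a=\diag(1+d_i)$ with $d_i\ge0$. Here we do not require strong connectivity. At an equilibrium without $\cA$, the linearization of \eqref{eq:A} has $\lm\le0$ exactly when the total force on each node $i$ is at least its \emph{demand} $d_i$. By Lemma~\ref{lem:plan}, meeting these demands at least cost is a convex problem in our model.

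\begin{prop}[Limits of Convexity]\label{prop:hard}
Let each promoted rate range over an interval starting at zero, and let costs be linear. It is NP-hard to decide whether constant rates can meet given demands at an equilibrium, within a given budget, in each of these variants:
\begin{enumerate}[(i)]
\item The spending rate is $\sum_{i,j}c_{ij}b_{ij}$, regardless of the number of adopters.
\item Promotion is paid per adopter, but the designer runs two mutually exclusive competitors, each on its own layer.
\end{enumerate}
\end{prop}
\begin{proof}
See the Appendix.
\end{proof}

\section{The Stochastic Process}\label{sec:stoch}
We turn to question (c). Let each node hold $N\ge2$ individuals, and let $x_i$, $y_i$ and $s_i$ now be random fractions. The fraction $x_i$ rises by $1/N$ at rate $Ns_i\sum_je^{-q_{ij}}a_{ij}x_j$, and falls by $1/N$ at rate $N\alpha_ix_i$. The fraction $y_i$ moves in the same way, with the rates in \eqref{eq:B}. For constant controls, this is the exact process of \cite{WNPP} on the graph obtained by making $N$ copies of each node and dividing the spreading rates by $N$.

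Strategies may be arbitrary predictable processes, and the network is fixed as $N$ grows. Let $\Ext_{C,R}(t)$ be the event that $\cA$ dies out by time $t$ and that the play up to its extinction is $(C,R)$-affordable.

\begin{theorem}[Stochastic Threshold]\label{thm:stoch}
Fix $\sigma>0$. The policies and constants below do not depend on $N$.
\begin{enumerate}[(i)]
\item Let Assumption~\ref{as:S} hold and let $C>C^\star$. There are constants $H,R$ and an open-loop policy such that $\Pr[\Ext_{C,R}(H\log N)]\ge1-H/N$ against every rival strategy, whenever $\min_iy_i(0)\ge\sigma$.
\item Let $\Lambda(C)>0$, as is the case for $C<C^\star$ in Corollary~\ref{cor:price}. The rival has a constant strategy with the following property. For every $R$ there is $\beta>0$ such that, for all large $N$, $\Pr[\Ext_{C,R}(e^{\beta N})]\le e^{-\beta N}$ against every designer strategy, whenever $|x(0)|\ge\sigma$.
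\item In the setting of Theorem~\ref{thm:unbeat} with $\eta>0$, there is $H$ such that $b^\star$ extinguishes all rivals by time $H\log N$ with probability at least $1-H/N$, for all rival strategies, whenever $\min_iy_i(0)\ge\sigma$.
\end{enumerate}
\end{theorem}

We use a standard fluid approximation (see, e.g., \cite{DN}), in a form that allows adaptive controls.

\begin{lem}[Tracking]\label{lem:track}
For all $\tau,\gamma>0$ there is $\beta_0>0$ such that the following holds for all strategies and each fixed interval of length $\tau$. With probability at least $1-4ne^{-\beta_0N}$, every coordinate of $(x,y)$ stays within $\gamma$ of the solution of \eqref{eq:A}--\eqref{eq:B} that starts the interval at the same state and is driven by the realized control signals.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
(i) Choose $C'\in(C^\star,C)$, and use the policy of Theorem~\ref{thm:ext}(ii) for an optimal solution at budget $C'$. Write $\lambda=\Lambda(C')<0$. In the proof of that theorem, take $\kappa$ so small that $(1+3\kappa)C'\le C$. Choose $\gamma$ so that all states within $\gamma$ of $D_m$ lie in $D_{m+1}$, for $m=1,2$.

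Apply Lemma~\ref{lem:track} on $[0,T]$, and then on successive intervals of length $\tau_0$. The mean-field conclusions hold for every rival signal, and so for the realized one. As long as tracking succeeds, the process is in $D_2$ at the end of each interval, and it stays in $D_3$ after time $T$. Its spending rate after $T$ is then at most $C$, and its earlier spending is bounded by a constant $R$. Over $O(\log N)$ intervals, tracking fails with probability $O(1/N)$.

The drift of $v^Tx$ in the stochastic process is given exactly by \eqref{eq:A}. By \eqref{eq:decay}, the process $e^{|\lambda|t/2}v^Tx(T+t)$, stopped on leaving $D_3$, is a nonnegative supermartingale. Before extinction, $v^Tx\ge\min_iv_i/N$. So the probability of surviving inside $D_3$ until time $T+t$ is at most $HNe^{-|\lambda|t/2}$. Take $t=4|\lambda|^{-1}\log N$.

(ii) Let $\lambda=\Lambda(C)/2$, and take the irreducible $a$ from the proof of Theorem~\ref{thm:main}(ii). Apply Theorem~\ref{thm:surv} with reserve $R+1$ and with $\tau\ge1$ so large that $e^{\lambda\tau}\ge2$. Put $\theta_1=\min\{\sigma,\theta/2\}$. Choose $\gamma$ so that $n\gamma<\theta_1e^{-H\tau}$, and so that tracking changes the spending over an interval of length $\tau$ by at most $1$.

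Suppose that the play is affordable up to extinction, that an interval starts with $|x|\ge\theta_1$, and that tracking succeeds on it. The mean-field value of $|x|$ stays at least $\theta_1e^{-H\tau}$, so the process does not die out during the interval. The interval is therefore affordable, and the mean-field solution spends at most $C\tau+R+1$. By \eqref{eq:step}, that solution ends with $|x|\ge2\theta_1$. The process then ends with $|x|\ge\theta_1$, and the argument repeats. Thus $\Ext_{C,R}(t)$ requires a tracking failure in one of the first $\lceil t/\tau\rceil$ intervals. A union bound gives the claim with $\beta=\beta_0/3$.

(iii) The rivals have equal healing rates, so their sum evolves as a single rival with columns $\sum_ma_j^mx_j^m/x_j\in(1-\eta)\cL_j$, chosen arbitrarily when $x_j=0$. By \eqref{eq:price}, Theorem~\ref{thm:ext}(i) applies with $\cK_j=(1-\eta)\cL_j$ and $\lambda=-\eta\min_i\delta_i$. For mean-field plays with $\min_iy_i(0)\ge\sigma$, the entropy $\cE(1)$ is uniformly bounded. Outside the neighborhood $D_1$ of $(0,y^\star)$, the right side of \eqref{eq:entropy} is bounded above by a negative constant. Since $D_1$ is forward invariant, all these plays are in $D_1$ at some fixed time $T$. The proof of (i) now applies.
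\end{proof}

\section{Summary and Future Work}
Under the convexity and pricing assumptions of Section~\ref{sec:model}, the rates of both processes can be designed together by one convex program. When temporary outright suppression is available and the competitor is initially present everywhere, this program gives the exact budget needed against an adaptive rival. Neither side can move this threshold by using feedback, and it is also the threshold of the stochastic process on a fixed network of large populations. When all processes share their channels and healing rates, promotion alone defeats all strictly weaker rivals.

Several questions remain. We have not allowed the designer to change the healing rates of $\cB$. Below the price of extinction, we prove that $\cA$ persists but do not find its least attainable prevalence, so our results do not settle the fixed-budget mitigation problem of \cite{WNPP}. Without Assumption~\ref{as:S} or shared channels, it remains to describe the initial states from which each side wins. Finally, our stochastic results do not cover sparse graphs with one individual per node.

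\appendix
\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We reduce from two NP-complete problems \cite{GJ}. A \emph{root} is a node whose only incoming edge is a free self-loop of rate at most $2$. Its equilibrium prevalence is at most $1/2$, and $1/2$ is attainable. Demands that are not mentioned are zero.

(i) Take an instance of exact cover by 3-sets, with $3m$ elements. Create a root, a node for each triple, and a node with demand $1$ for each element. Join the root to each triple at price $3/2$, and each triple to its elements at price $1$. All rates are at most $2$.

A force $F_h$ on the triple $h$ costs at least $3F_h$, and gives it prevalence $F_h/(1+F_h)$. In a feasible solution, assign each element to a triple $h$ of largest prevalence among those containing it. The edges into that element cost at least $1+1/F_h$. If $k_h\le3$ elements are assigned to $h$, the total cost is at least
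\[
3m+\sum_{h:\,k_h>0}\Big(3F_h+\frac{k_h}{F_h}\Big)\ \ge\ 3m+2\sum_h\sqrt{3k_h}\ \ge\ 3m+2\sum_hk_h=9m .
\]
Equality forces every $k_h\in\{0,3\}$, which gives an exact cover. Conversely, given an exact cover, use rate $2$ on the root's loop and on all edges into and out of the chosen triples. This meets the demands at cost $9m$.

(ii) Take a formula in conjunctive normal form with $m$ variables. Give each competitor $\cB^1$, $\cB^2$ its own root. For each variable, create a node and a helper with demand $2$. The root of $\cB^1$ is joined to both, at rates at most $2$ and at price $1$ per unit of force. All other edges are free. The root of $\cB^2$ is joined to the variable node at rate at most $6$. The variable node passes $\cB^1$ to its helper at rate at most $4$, and $\cB^2$ at rate at most $4/3$.

Let $P\in[0,1]$ and $Q\in[0,3]$ be the two forces on a variable node. Its prevalences are $P/(1+P+Q)$ and $Q/(1+P+Q)$. The spending on this node and its helper is therefore at least
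\[
P+2-\frac{4P+4Q/3}{1+P+Q}=1+\frac{(1-Q/3)(P-1)^2+(Q/3)(P^2+P)}{1+P+Q}.
\]
This is at least $1$, with equality only at $(P,Q)=(1,0)$ and $(0,3)$. Both cases can be realized at cost $1$; call them true and false.

For each clause, add a node with demand $1/2$. It receives $\cB^1$ from its unnegated variables and $\cB^2$ from its negated ones, at rates at most $1$. A true literal can supply force $1/2$ or $3/4$, while a false literal supplies none. The demands can thus be met at cost at most $m$ exactly when the formula is satisfiable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Measure time from the start of the interval. Each of the $2n$ coordinates equals its initial value, plus the integral of its drift from \eqref{eq:A}--\eqref{eq:B}, plus a martingale $Z$. This martingale has jumps $\pm1/N$ at total rate at most $HN$. For $|\vartheta|\le1$ we have $e^\vartheta-1-\vartheta\le\vartheta^2$, so $\exp(\vartheta NZ(t)-\vartheta^2HNt)$ is a supermartingale. For $\gamma'>0$ and $\vartheta\in(0,1]$, the maximal inequality gives
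\[
\Pr\Big[\sup_{t\le\tau}|Z(t)|\ge\gamma'\Big]\le2e^{-N(\vartheta\gamma'-\vartheta^2H\tau)} .
\]
The drift is Lipschitz in the state, uniformly over the controls. If all $2n$ martingales stay below $\gamma'$ in absolute value, Gronwall's inequality, applied to each sample path, bounds the tracking error by $\gamma'e^{H\tau}$. Take $\gamma'=\gamma e^{-H\tau}$, and then $\vartheta$ so small that $\beta_0=\vartheta\gamma'-\vartheta^2H\tau>0$.
\end{proof}

\end{document}
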